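# Accuracy and Depth in Feedforward Neural Networks with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We ask whether the number of bits carried by a neuron affects the depth needed to simulate a network by a boolean circuit. We answer this for networks with nonnegative weights and circuits without negations. Such a network of depth $h$, fan-in $\Delta$ and accuracy $b$ can be simulated in depth $O(h(b+\log\Delta))$. For large $b$ and $2\le\Delta\le b\le h$, we construct explicit sigmoid networks which require depth $\Omega(hb\log\Delta/\log b)$. This is optimal when $\Delta$ is at least a fixed positive power of $b$. We deduce that, for every $k\ge1$, the positive weight version of the class $NN_k$ lies strictly between monotone $NC_k$ and monotone $AC_k$. Under a restriction on accuracy it collapses to monotone $NC_k$ exactly when the accuracy is bounded. The networks which separate it from monotone $NC_k$ have fan-in two.*

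**Keywords**—Neural networks, Monotone circuits, Circuit depth, Accuracy, Communication complexity, Fan-in.

## 1. INTRODUCTION

Shawe-Taylor, Anthony, and Kern (1992) defined classes $NN_k$ of neural networks with limited fan-in, accuracy and depth, and proved that $NC_k\subseteq NN_k\subseteq AC_k$. They noted that the first inclusion uses only one of the $O(\log n)$ available bits. They suggested that fan-in is the main source of computational power, and asked whether some restriction on fan-in would make accuracy irrelevant.

Showing that either inclusion is strict would separate $NC_k$ from $AC_k$. Their proof, however, points to a version of the problem which can be settled. It first removes the negative weights, at the price of complemented inputs, and afterwards needs no further negations. Suppose then that a network has neither negative weights nor complemented inputs. Its natural counterpart is a monotone circuit, and a direct simulation spends depth about $b$ on each layer of $b$-bit neurons. Must this price be paid again in every layer?

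We show that it must, up to a constant factor when the fan-in is a fixed power of $b$, and up to a factor $\log b$ when the fan-in is two. Writing $m$ for the monotone version of a class, we obtain for every $k\ge1$

$$mNC_k\subsetneq mNN_k\subsetneq mAC_k .$$

The first separation is the new one, and the second follows from a theorem of Johannsen (2001). We exhibit a function computed by positive sigmoid networks of fan-in two, accuracy $O(\log n)$ and depth $O(\log^k n)$ whose monotone circuits need depth $\Omega(\log^{k+1}n/\log\log n)$. Any unbounded accuracy, however slowly it grows, already leads outside $mNC_k$.

Positive networks of fan-in two are examples of the monotone real circuits of Pudlák (1997). Rosenbloom (1997) showed by counting that these can be exponentially smaller than boolean circuits. The closest result to ours is that of de Rezende, Meir, Nordström, Pitassi, Robere, and Vinyals (2020), who separated monotone real formulas from monotone boolean formulas by an explicit function. Both arguments rely on very long numbers. Our numbers have only $O(\log n)$ bits, so polynomial size monotone circuits always exist, and the lower bound has to accumulate over the layers.

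The monotone $NC$ hierarchy was separated by Raz and McKenzie (1999). Their bounds extend to real circuits (Bonet, Esteban, Galesi, & Johannsen, 2000), and so do not distinguish a neuron from a boolean gate. Monotone depth is also known to accumulate under composition for certain inner functions (Karchmer, Raz, & Wigderson, 1995; de Rezende, Meir, Nordström, Pitassi, & Robere, 2020). Those results do not supply an inner function which is easy for positive networks. Mikulincer and Reichman (2022) compare positive threshold networks with unrestricted ones, whereas we compare positive networks of different accuracies.

Our proof borrows three ideas. Keeping the two players' data equal for as long as possible comes from Grigni and Sipser (1995). Descending a tree one level at a time comes from Edmonds, Impagliazzo, Rudich, and Sgall (2001). Proposition 3.4 is a variant of the disjointness lemma of Razborov (1992).

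Section 2 contains the definitions, and Section 3 gives two simulations and two probabilistic estimates. Section 4 constructs the networks and Section 5 proves the lower bound. The complexity results are collected in Section 6.

## 2. DEFINITIONS

### 2.1. Networks

A *neural network* is a directed acyclic graph with boolean inputs and weighted lines. Each neuron applies a nondecreasing activation function, with values in $[0,1]$, to its *net input*, the weighted sum of the values it receives. The output node is a threshold neuron.

The network is *positive* if its weights are nonnegative and no input is complemented. It has *accuracy* $b$ if its weights, and all activation values which occur, are multiples of $2^{-b}$ of absolute value at most $2^b$. We write $h$ for the depth and $\Delta\ge2$ for a bound on the fan-in.

Two special kinds of positive network will be used.

- In a *sigmoid network*, each hidden neuron adds a bias to its net input, applies $\phi(x)=1/(1+e^{-x})$, and rounds down to the given accuracy.
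- In a *summing network*, each neuron is a threshold neuron or an *adder*, which outputs its net input unchanged. Lines between two adders have weight 1.

A *monotone circuit* has AND and OR gates and no negations. The *monotone depth* of a function is the least depth of such a circuit with binary gates which computes it. No bound is placed on its size.

### 2.2. Complexity

All classes are nonuniform and require polynomial size. The classes $mNC_k$ and $mAC_k$ are defined by monotone circuits of depth $O(\log^k n)$ with binary and unbounded gates respectively. The class $mSAC_k$ has binary AND gates and unbounded OR gates. Johannsen (2001) proved that $mSAC_k\ne mAC_k$ for every $k\ge1$.

The class $mNN_k$ is defined by positive networks satisfying the conditions of Shawe-Taylor et al. (1992):

$$\log\Delta=O(\sqrt{\log n}),\qquad b\log\Delta=O(\log n),\qquad h\log\Delta=O(\log^k n).$$

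For a function $b(n)$, the subclass $mNN_k[b]$ is obtained by also requiring accuracy $O(b(n))$.

### 2.3. Communication Protocols

In the *Difference Problem* for a monotone function $F$, Alice holds an input on which $F=1$ and Bob holds one on which $F=0$. A *solution* is a variable which is 1 for Alice and 0 for Bob. If $F$ has monotone depth $D$, there is a protocol of $D$ bits whose transcript determines a solution (Karchmer & Wigderson, 1990).

We pad protocols so that all complete transcripts have the same length. Given a protocol on $A\times B$ and a partial transcript $\pi$, we write $A_\pi$ for the members of $A$ consistent with Alice's bits in $\pi$, and define $B_\pi$ likewise. The pairs producing $\pi$ are exactly those in $A_\pi\times B_\pi$.

## 3. PRELIMINARY RESULTS

We begin with the upper bounds. They use the theorem of Valiant (1984) that the function "at least $c$ of these $N$ bits are 1" has monotone depth $O(\log N)$.

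**PROPOSITION 3.1.** *A positive network of size $N$, depth $h$, fan-in $\Delta$ and accuracy $b\ge1$ is equivalent to monotone circuits of size $N(2^b\Delta)^{O(1)}$ of each of the following kinds:*

*(i) with binary gates and depth $O(h(b+\log\Delta))$;*

*(ii) with binary AND gates, unbounded OR gates and depth $O(h\log\Delta)$.*

*Proof.* Represent a value $v$ by the bits $[v\ge i2^{-b}]$ for $1\le i\le2^b$, of which exactly $2^bv$ are 1. Repeat each bit entering a neuron $2^bw$ times, where $w$ is the weight of its line. This gives a list of at most $\Delta2^{3b}$ bits, in which the number of ones is $2^{2b}$ times the net input. Each output bit is a threshold function of this number, so Valiant's theorem gives (i).

For (ii), add the integer contributions of the lines in pairs, in $\lceil\log\Delta\rceil$ rounds, using
$$[x+y\ge c]=\bigvee_{i=0}^{c}\big([x\ge i]\wedge[y\ge c-i]\big).\qquad■$$

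**PROPOSITION 3.2.** *A summing network of fan-in two, depth $h$ and accuracy $b\ge2$ computes a function of monotone depth $O(hb/\log b)$.*

*Proof.* Let the *level* of a node be its greatest distance from an input. The net input of a threshold neuron is a nonnegative combination of *sources*, namely the inputs and threshold neurons which reach it directly or through adders. Absorb constant sources into the threshold. The coefficients of the others are multiples of $2^{-2b}$. They sum to at most $2^{b+1}$, as is seen by setting all inputs to 1.

Call a source *near* if its level is within $\frac12\log b$ of the neuron's level. There are at most $\sqrt b$ near sources. Take the OR, over all sets $J$ of near sources, of the statement that all members of $J$ are 1 and the far sources supply the rest of the threshold. By Valiant's theorem this has a circuit in which far sources lie at depth $O(b)$ and near sources at depth $O(\sqrt b)$. In both cases the depth is $O(b/\log b)$ times the difference in levels. The result follows by induction on the level. ■

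Next we record that an event of moderate probability says little about most of a family of independent variables. Let $Y_1,\dots,Y_d$ be independent finite random variables, and let $E$ be an event of probability $\theta>0$, which may also depend on further randomness. Put $\rho_j=\Pr[E\mid Y_j]/\theta$. We say that $E$ *exposes* $j$ if $\Pr[\rho_j<1/2]>0.01$.

**PROPOSITION 3.3.** *We have $\sum_j(\mathbb E|\rho_j-1|)^2\le2\ln(1/\theta)$. In particular, $E$ exposes at most $2\cdot10^4\ln(1/\theta)$ indices.*

*Proof.* The law of $(Y_1,\dots,Y_d)$ given $E$ has relative entropy at most $\ln(1/\theta)$ with respect to the original law. The latter is a product, so the relative entropies of the marginals sum to at most $\ln(1/\theta)$. Pinsker's inequality gives the first claim (see Cover & Thomas, 2006, for both facts). If $j$ is exposed, then $\mathbb E|\rho_j-1|=2\,\mathbb E(1-\rho_j)^+>0.01$. ■

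We need two distributions on pairs $(S,T)$ of subsets of a $d$-element set. Under $\mu_0$, each element independently lies in $S$ alone with probability $1/4$, in $T$ alone with probability $1/4$, and otherwise in neither. Under $\mu_1$, a uniformly chosen element $j$ lies in both, and the other elements are treated as in $\mu_0$.

**PROPOSITION 3.4.** *Let $\mathcal A$ and $\mathcal B$ be families of subsets. Suppose that for each $S\in\mathcal A$, and separately for each $T\in\mathcal B$, at most $d/50$ elements are marked. Then*

$$\Pr_{\mu_1}[S\in\mathcal A,\ T\in\mathcal B,\ j\text{ is marked for neither}]\ \ge\ \tfrac12\mu_0(\mathcal A\times\mathcal B)-10e^{-d/2500}.$$

*Proof.* Put $\mu=\mu_0(\mathcal A\times\mathcal B)$. To sample from $\mu_0$, choose a uniform subset $D$, and let $S$ and $T$ be uniform subsets of $D$ and of its complement.

Fix $j$ and $D\setminus\{j\}$, and let $S'$ be a uniform subset of $D\setminus\{j\}$. Let $f_0$ and $f_1$ be the probabilities that $S'\in\mathcal A$ and that $S'\cup\{j\}\in\mathcal A$. Let $f_*$ be the probability that $S'\cup\{j\}\in\mathcal A$ with $j$ unmarked. Define $g_0,g_1,g_*$ similarly for $\mathcal B$, using the elements outside $D\cup\{j\}$. Averaging over $j$ and $D\setminus\{j\}$, the probability to be bounded is $\mathbb Ef_*g_*$, while

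$$\mu=\mathbb E\big[f_0g_0+\tfrac14(f_1-f_0)g_0+\tfrac14f_0(g_1-g_0)\big].$$

Put $U=\mathbb E[(|f_1-f_0|+f_1-f_*)g_0]$ and define $V$ symmetrically. Since

$$f_*g_*\ge f_0g_0-(f_0-f_*)^+g_0-f_0(g_0-g_*)^+,$$

we have $\mathbb Ef_*g_*\ge\mu-\frac54(U+V)$.

Now fix $D$, and let $f$ and $g$ be the conditional probabilities that $S\in\mathcal A$ and $T\in\mathcal B$. For $j\in D$ we have $g_0=g$ and $f_0+f_1=2f$. If $f\ge e^{-d/2500}$, then Proposition 3.3 and the Cauchy–Schwarz inequality give

$$\sum_{j\in D}|f_1-f_0|\le2f\sqrt{2d\ln(1/f)}\le 3fd/50 .$$

Otherwise this sum is at most $2de^{-d/2500}$. The bound on the marks gives $\sum_{j\in D}(f_1-f_*)\le2fd/50$.

The expectation defining $U$ equals $2/d$ times the average over $D$ of the corresponding sum over $j\in D$. Also $\mathbb Efg=\mu$. Hence $U\le\mu/5+4e^{-d/2500}$. The same bound holds for $V$, and the result follows. ■

## 4. NETWORK CONSTRUCTION

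### 4.1. The Function

Fix integers $t,H\ge2$, and put

$$m=t+3,\qquad d=10^6m,\qquad L=d2^m,\qquad r=\lceil\log H/\log d\rceil,\qquad s=\lceil H/r\rceil,$$
$$C=4drm,\qquad W=2\cdot10^6sC.$$

Thus $H\le rs\le2H$, $d^r\le dH$ and $W=O(Ht^2)$. The function is assembled from two kinds of node. Each node has its own input variables.

A *unit* has $d$ children, with boolean values $z_1,\dots,z_d$. Its variables are $w_1,\dots,w_L$ and $u_{ji},v_{ji}$ for $1\le j\le d$ and $0\le i<m$. Its value is 1 exactly when

$$\sum_{l=1}^Lw_l+\sum_{j=1}^d\sum_{i=0}^{m-1}2^i\big(u_{ji}\vee(v_{ji}\wedge z_j)\big)\ \ge\ L. \tag{1}$$

A unit is therefore a threshold gate of small fan-in whose threshold is supplied by the input in unary.

A *junction* has $W^2$ children with values $z_{pq}$, where $1\le p,q\le W$, and variables $u_{pq},v_{pq}$. Its value is

$$\bigvee_p\bigwedge_q\big(u_{pq}\vee(v_{pq}\wedge z_{pq})\big).$$

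A *block* is a complete $d$-ary tree with $r$ levels of units and a junction at each of its $d^r$ leaves. Its value is that of its root.

For $0\le i\le s$, the function $F_i$ has *stages* $0,\dots,i$. Stage 0 has one *component*, which gives the output. Every later stage has $W^2$ components, indexed by the pairs $(p,q)$. A component of stage $i$ is the OR of two variables. A component of an earlier stage is a block, and all its junctions have the components of the next stage as their children.

We write $F_{t,H}$ for $F_s$. It has $(2^tH)^{O(1)}$ variables. The units will force communication, and the junctions keep the size polynomial in $H$.

### 4.2. Computing the Function

**PROPOSITION 4.1.** *For every $\Delta\ge2$, the function $F_{t,H}$ is computed by a summing network, and also by a sigmoid network, of fan-in at most $\Delta$, accuracy $O(t)$, size $(2^tH)^{O(1)}$ and depth*

$$O\big(H(1+\log t/\log\Delta)+t\big).$$

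*It is also computed by a circuit with binary gates and negations, of size $(2^tH)^{O(1)}$ and depth $O(H\log t+t)$.*

*Proof.* We may assume $\Delta\le t$. Let $M$ be the least power of two with $M\ge2L$, so that $\log M=O(t)$. AND and OR gates are threshold neurons. Compute each of the two sums in (1), divided by $M$, with a balanced tree of adders. The lines entering these trees have weights $1/M$ or $2^i/M$. Then compare the total with $(L-\frac12)/M$.

The tree for the $w_l$ has depth $O(t)$. It is fed directly by inputs, so a path meets at most one such tree. Apart from this, a unit contributes depth $O(1+\log t/\log\Delta)$ and a junction contributes $O(1+\log W/\log\Delta)$. A path meets at most $rs$ units and $s$ junctions, and $\log W=O(r\log t)$. This gives the summing network.

For the sigmoid network, let $\gamma=M^{-c}$ for a large constant integer $c$, and round with error at most $\gamma^2$. Replace an adder with net input $x$ by a neuron whose output $o$ is $\phi(\gamma x)$, rounded. For $|x|\le2$ we have $(4/\gamma)(o-\frac12)=x+O(\gamma)$. This increasing affine map is absorbed into the weight and bias of the next neuron. Replace a hidden threshold neuron with threshold $\theta$ by one computing $\phi((x-\theta)/\gamma)$, rounded.

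In the summing network, the net input of every threshold neuron differs from its threshold by at least $1/(2M)$. Assume inductively that the earlier threshold neurons are simulated to within $O(\gamma)$. The tree feeding the next one has $O(M)$ lines of weight at most 1, so the error in its net input is $O(M\gamma)<1/(4M)$. Its output is therefore again within $O(\gamma)$ of the correct bit, and the output node is exactly correct. All new weights are powers of two with exponents $O(t)$ in absolute value.

With negations, count the $w_l$ in binary in depth $O(t)$. Carry-save addition and a comparison then evaluate (1) in further depth $O(\log t)$. ■

## 5. THE LOWER BOUND

We show that $F_{t,H}$ has monotone depth greater than $Ht$. The idea is that $t$ bits of communication cannot rule out a tie between the two players' weighted sums at a unit. While a tie remains possible, it can be broken at a single child about which almost nothing has been said. The players must then begin again at that child.

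### 5.1. The Players' Inputs

We first define the players' *data*, together with probability measures on them. All choices are independent.

- At a junction, Alice has a uniform row $p$ and Bob has a uniform column $q$.
- At a unit, Alice has a uniform vector $a\in\{0,\dots,2^m-1\}^d$ and a set $S$ containing each child with probability $1/4$. Bob has $a'$ and $T$, distributed in the same way.
- At a final OR, Alice has a uniform choice of one of its two variables. Bob has a single possible datum.

The datum for a subtree of a block is the collection of the data at its nodes.

A *position* of Alice for $F_i$ is a triple $(x,P,X)$. Here $x$ is her datum for the component of stage 0, $X$ consists of her data for all other components, and $P=(P_1,\dots,P_i)$, where $P_e$ is a set of components of stage $e$. Bob's positions are similar triples $(y,Q,Y)$.

Alice *selects* the root of stage 0, the roots of the components in each $P_e$, and the children in $S$ of each unit she selects. Bob does the same with the sets $Q_e$ and $T$. At unselected nodes, Alice sets all variables to 0 and Bob sets them all to 1. At selected nodes they proceed as follows.

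*Unit.* Alice sets the first $L-\sum_ja_j$ of the $w_l$ to 1. She writes the binary digits of $a_j$ in the $v_{ji}$ if $j\in S$, and in the $u_{ji}$ otherwise. Her remaining variables are 0. Bob sets exactly the first $L-1-\sum_ja'_j$ of the $w_l$ to 1. He writes the digits of $a'_j$ in the $u_{ji}$. He also writes them in the $v_{ji}$ if $j\notin T$, and sets all $v_{ji}=1$ if $j\in T$.

*Junction with children in stage $e$.* At each entry of her row, Alice sets $v=1$ if that entry belongs to $P_e$, and $u=1$ otherwise. Her remaining variables are 0. At each entry of his column, Bob sets $u=0$, and sets $v=1$ exactly if that entry belongs to $Q_e$. His remaining variables are 1.

*Final OR.* Alice sets only her chosen variable to 1. Bob sets both to 0.

We say that the data at a unit *pass to* $j$ if $S\cap T=\{j\}$, $a_j>a'_j$, and $a$ and $a'$ agree in all other coordinates. The data at a junction *pass to* $(p,q)$ if Alice has row $p$, Bob has column $q$, and $P_e\cap Q_e=\{(p,q)\}$.

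**PROPOSITION 5.1.** *The nodes selected by Alice have value 1 on her input, and those selected by Bob have value 0 on his. Every solution lies at a node selected by both players. No solution lies at a node where the data pass.*

*Proof.* Work upwards from the last stage. At a selected unit, the $j$-th inner sum in (1) is $a_j$ for Alice and $a'_j$ for Bob. Their totals are therefore $L$ and $L-1$. At a selected junction, all the terms in Alice's row are 1 on her input, and all the terms in Bob's column are 0 on his. This proves the first claim. The second follows from the values given to unselected nodes.

Suppose the data at a unit selected by both pass to $j$. Then $L-\sum a_l\le L-1-\sum a'_l$, so no $w_l$ is a solution. For a child other than $j$, Bob has written the common digits, or ones, in both places. For the child $j$, Alice has all $u_{ji}=0$ and Bob has all $v_{ji}=1$.

At a junction only the entry $(p,q)$ could hold a solution. If the data pass, both players have $u_{pq}=0$ and $v_{pq}=1$. ■

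### 5.2. Passing Through a Block

Given a path from the root of a subtree to a junction, the *trace* of Alice's datum is the sequence of her pairs $(a,S)$ at the units on the path. Bob's trace is defined similarly.

**PROPOSITION 5.2.** *Consider a subtree of a block with $\ell$ levels of units. Let $A$ and $B$ be sets of data for it, each of measure at least $0.99$, and take any protocol of $\ell t$ bits on $A\times B$. Then there are a transcript $\pi$, a path from the root to a junction, and traces $\alpha,\beta$ such that:*

*(i) at each unit on the path, $\alpha$ and $\beta$ pass to the next node of the path;*

*(ii) at least $0.99W$ rows occur at the junction in members of $A_\pi$ with trace $\alpha$, and at least $0.99W$ columns occur there in members of $B_\pi$ with trace $\beta$.*

*Proof.* The case $\ell=0$ is immediate. For $\ell\ge1$, write the data as $(a,S,x_1,\dots,x_d)$ and $(a',T,y_1,\dots,y_d)$, where $x_j$ and $y_j$ belong to the $j$-th subtree.

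Couple the data by taking $a'=a$, drawing $(S,T)$ from $\mu_0$, and leaving the rest independent. Each player's marginal is unchanged, so $A\times B$ has probability at least $0.98$. Hence for some partial transcript $\tau$ of $t$ bits, $A_\tau\times B_\tau$ has probability at least $0.98\cdot2^{-t}$.

Let $f(a,S)$ be the probability of $A_\tau$ given $(a,S)$, and define $g(a,T)$ similarly. Put

$$\theta=2^{-t-2},\qquad\mathcal A_a=\{S:f(a,S)\ge\theta\},\qquad\mathcal B_a=\{T:g(a,T)\ge\theta\}.$$

Outside $\mathcal A_a\times\mathcal B_a$ we have $fg<\theta$. Therefore

$$\mathbb E_a\,\mu_0(\mathcal A_a\times\mathcal B_a)\ge0.98\cdot2^{-t}-\theta\ge2^{-t-1}.$$

For $S\in\mathcal A_a$, mark the indices exposed by the event $(a,S,x_1,\dots,x_d)\in A_\tau$, with respect to the variables $x_1,\dots,x_d$. Do the same for Bob. By Proposition 3.3 there are at most $2\cdot10^4m=d/50$ marks in each case.

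Apply Proposition 3.4 for each $a$, and average. For uniform $a$ and $(S,T,j)$ drawn from $\mu_1$, the probability that $S\in\mathcal A_a$, $T\in\mathcal B_a$ and $j$ is marked for neither is at least

$$2^{-t-2}-10e^{-400m}>2^{-m}.$$

Fix $(S,T,j)$ for which more than a fraction $2^{-m}$ of the vectors $a$ have this property. Two such vectors must differ in coordinate $j$ alone. Name them $a$ and $a'$ so that $a_j>a'_j$. Then $(a,S)$ and $(a',T)$ pass to $j$.

Let $A'$ be the set of $x_j$ which can be completed to a member of $A_\tau$ beginning with $(a,S)$. Since $j$ is not exposed, $A'$ has measure at least $0.99$. The same holds for the set $B'$ defined from $(a',T)$. Choose one completion for each member of these sets. The remaining $(\ell-1)t$ bits then form a protocol on $A'\times B'$, and the induction hypothesis completes the proof. ■

### 5.3. Passing to the Next Stage

Components are shared, so the players may already have discussed later stages. We control this with the following notion.

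Let $A$ and $B$ be sets of positions for $F_i$. Call $P$ *$\epsilon$-good* for $A$ if the set of $x$ satisfying

$$\Pr_X[(x,P,X)\in A]\ge\epsilon \tag{2}$$

has measure at least $0.99$. Define goodness of $Q$ for $B$ in the same way. Call $(A,B)$ *$\epsilon$-large* if $P$ and $Q$ are both $\epsilon$-good with probability at least $\epsilon$, when the pairs $(P_e,Q_e)$ are drawn independently from $\mu_0$.

**PROPOSITION 5.3.** *Let $0\le i\le s$ and $\epsilon=2^{-(s-i)C}$. If $(A,B)$ is $\epsilon$-large, the Difference Problem for $F_i$ on $A\times B$ needs more than $irt$ bits. In particular, $F_{t,H}$ has monotone depth greater than $Ht$.*

*Proof.* If $i=0$, then $A$ contains both of Alice's positions and $B$ is nonempty. The two positions have different unique solutions, so some communication is needed. Now let $i\ge1$, and suppose that a protocol of $irt$ bits exists.

We first pass through the top block. Fix good $P$ and $Q$, and define a protocol of $rt$ bits on the data $x$ and $y$ which satisfy (2) and its counterpart for Bob. When Alice is to speak after the partial transcript $\tau$, she sends the bit $c$ which maximizes $\Pr_X[(x,P,X)\in A_{\tau c}]$. Bob does likewise. Each bit at most halves the speaker's probability. So whenever $x$ is consistent with a complete transcript $\pi$ of this new protocol,

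$$\Pr_X[(x,P,X)\in A_\pi]\ge\epsilon2^{-rt}.$$

Apply Proposition 5.2 to the new protocol, obtaining $(\pi,\alpha,\beta)$. The traces determine the path, and the number of possible triples is at most

$$2^{rt+2rd(m+1)}\le2^{C-2}.$$

Put $\delta=\epsilon2^{-(C-2)}$, and note that $\ln(1/\delta)\le sC$. Some one triple is obtained, from good $P$ and $Q$, with probability at least $\delta$. Fix this triple and the junction at the end of its path.

Let $E(P,p)$ be the event, in the space of $X$, that $(x,P,X)\in A_\pi$ for some $x$ with trace $\alpha$ and row $p$ at this junction. Let $\mathcal A$ consist of those $P$ for which at least $0.99W$ rows $p$ satisfy $\Pr E(P,p)\ge\delta$. Define events $E'(Q,q)$ and a family $\mathcal B$ for Bob in the same way. By the choice of the triple, $\mathcal A\times\mathcal B$ has probability at least $\delta$.

We next pass through the junction. For $P\in\mathcal A$, mark the component $(p,q)$ of stage 1 if $\Pr E(P,p)<\delta$, or if $E(P,p)$ exposes $(p,q)$. Exposure here refers to the independent data of the components of stage 1. By Proposition 3.3, the number of marks is at most

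$$W^2/100+W\cdot2\cdot10^4sC=W^2/50 .$$

For $Q\in\mathcal B$, mark components similarly, using $E'(Q,q)$.

Apply Proposition 3.4 to $(P_1,Q_1)$ for each value of the later sets, and average. Since $10e^{-W^2/2500}\le\delta/4$, there are fixed sets $P_1,Q_1$, meeting in a single component $(p,q)$, with the following property. With probability at least $\delta/4$ over the later sets, $P\in\mathcal A$, $Q\in\mathcal B$, and $(p,q)$ is marked for neither.

This component and stages $2,\dots,i$ form a copy of $F_{i-1}$. Let $A'$ consist of the positions for this copy which extend to a member of $A_\pi$ with trace $\alpha$, row $p$ at the junction, and first set $P_1$. Define $B'$ similarly.

Suppose that $(p,q)$ is unmarked for $P\in\mathcal A$. Then for a set of data at that component of measure at least $0.99$, the conditional probability of $E(P,p)$ is at least $\delta/2$. Whenever $E(P,p)$ occurs, the induced position for the copy lies in $A'$. Hence $(P_2,\dots,P_i)$ is $\delta/2$-good for $A'$. The same reasoning applies to Bob. Thus $(A',B')$ is $\delta/4$-large, and $\delta/4=2^{-(s-i+1)C}$.

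Choose one extension for each member of $A'$ and of $B'$. For any resulting pair, the data pass at every node of the fixed path, including the junction. No other node of the top block, and no node in another component of stage 1, is selected by both players. By Proposition 5.1, all solutions lie in the copy of $F_{i-1}$. The remaining $(i-1)rt$ bits therefore solve its Difference Problem on $A'\times B'$, contrary to the induction hypothesis.

Finally, for $i=s$ the sets of all positions are 1-large, and $srt\ge Ht$. ■

## 6. COMPLEXITY RESULTS

We first compare the lower bound with the simulations of Section 3.

**THEOREM 6.1.** *Let $b$ be sufficiently large and let $2\le\Delta\le b\le h$. There is an explicit function of monotone depth*

$$\Omega(hb\log\Delta/\log b)$$

*which is computed by a positive network of accuracy $b$, fan-in at most $\Delta$, depth at most $h$ and size $(2^bh)^{O(1)}$. The network may be taken to be either a sigmoid network or a summing network.*

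*Proof.* Take $F_{t,H}$ with $t=\lfloor cb\rfloor$ and $H=\lfloor ch\log\Delta/\log b\rfloor$, for a small constant $c>0$. Apply Propositions 4.1 and 5.3. ■

If $b^\eta\le\Delta\le b$ for a fixed $\eta>0$, the bound is $\Omega(hb)$. This matches Proposition 3.1, which allows arbitrary monotone activation functions. If $\Delta=2$, the bound is $\Omega(hb/\log b)$, and Proposition 3.2 shows this to be optimal for summing networks.

**THEOREM 6.2.** *Let $k\ge1$ and $2\le b(n)\le\log n$. There is a function in $NC_k$ which is computed by polynomial size positive sigmoid networks of fan-in two, accuracy $O(b)$ and depth $O(\log^kn)$, and which has monotone depth*

$$\Omega\!\left(\frac{b}{\log b}\,\log^kn\right).$$

*Proof.* Take $t=\max(2,\lfloor cb\rfloor)$ and $H=\lceil\log^kn/\log t\rceil$. If the constant $c>0$ is small enough, $F_{t,H}$ has at most $n$ variables for all large $n$, and we add dummy variables. Since $H\log t+t=O(\log^kn)$, Proposition 4.1 gives both upper bounds. Proposition 5.3 gives the lower bound. ■

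We can now place the network classes.

**THEOREM 6.3.** *Let $k\ge1$ and $2\le b(n)\le\log n$. Then:*

*(i) $mNC_k\subsetneq mNN_k\subseteq mSAC_k\subsetneq mAC_k$;*

*(ii) $mNN_k[b]=mNC_k$ if and only if $b$ is bounded;*

*(iii) if $b'(n)\ge1$ and $b'=o(b/\log b)$, then $mNN_k[b']\subsetneq mNN_k[b]$.*

*Proof.* Binary AND and OR gates are positive threshold neurons, so $mNC_k\subseteq mNN_k[1]$. By Proposition 3.1(i), each function in $mNN_k[b']$ has polynomial size monotone circuits with binary gates and depth

$$O(h(b'+\log\Delta))=O(b'\log^kn).$$

For bounded accuracy this gives the equality in (ii). The function of Theorem 6.2 lies in $mNN_k[b]$. It lies outside $mNC_k$ if $b$ is unbounded, and outside $mNN_k[b']$ if $b'=o(b/\log b)$. This proves (ii), (iii) and the first part of (i). The rest of (i) follows from Proposition 3.1(ii) and Johannsen's theorem. ■

## 7. CONCLUSIONS

For positive networks, restricting the fan-in does not make accuracy irrelevant. Even with two inputs to each neuron and the standard sigmoid, $b$ bits can save a factor of order $b/\log b$ in depth over monotone circuits. The saving occurs at every level of the hierarchy and for every unbounded accuracy up to $\log n$.

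The separating functions belong to $NC_k$. They can therefore also be computed in depth $O(\log^kn)$ by one-bit neurons, provided that negative weights are allowed. For these functions a network needs either inhibition or accuracy, and either one suffices.

Our lower bounds concern monotone computation only, and do not separate $NC_k$ from $NN_k$. Within the monotone setting, a factor $\log b$ remains between the upper and lower bounds for fan-in two with general activation functions. Proposition 3.2 shows that a stronger lower bound would need neurons which do more than add and compare.
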